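# Tight Approximation Bounds for the Ratio of Monotone k-Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the ratio $f/g$ of two normalized monotone $k$-submodular functions on $n$ elements can be minimized with value oracles. Chan, Loukides, and Su gave a $k\alpha$-approximation, where $\alpha$ is a product of up to $k$ curvature terms and can be exponential in $k$. For any $L\ge\ln(enk)$, we give a randomized algorithm that runs in $e^{L}\,\mathrm{poly}(n,k)$ time and has approximation factor $O(1+\rho)$, where $\rho=\frac nL\ln(1+\sqrt{kL/n})$. We also prove that every algorithm making at most $e^L$ queries has factor $\Omega(\rho)$. The best factor in randomized polynomial time is therefore $\Theta(\sqrt{nk/\log n})$ for $k\le n/\log n$, $\Theta(n\log\log n/\log n)$ for $k=n$, and $\Theta(n)$ for $k\ge n^{1+\Omega(1)}$. If $f$ and $g$ have curvatures at most $\kappa_f$ and $\kappa_g$, a deterministic polynomial-time algorithm achieves the factor $\tau=1/(1-\kappa_f+\max\{\kappa_f-\kappa_g,0\}/k)$. This factor is optimal, including its leading constant, whenever $\tau=o(\rho)$. Both algorithms also retain the guarantee $k\alpha$.

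**Keywords:** k-submodular function · ratio minimization · approximation · query complexity

## 1 Introduction

Many selection tasks ask both which elements to choose and which of $k$ types to give each of them. Costs and benefits with diminishing returns are then modeled by $k$-submodular functions [9, 21]. Chan, Loukides, and Su [3] proposed balancing the two by minimizing their quotient, and called this *RS-k minimization*.

Let $V$ be a set of $n$ elements, and let $(k+1)^V$ be the set of tuples $\mathbf x=(X_1,\dots,X_k)$ of pairwise disjoint subsets of $V$. The input consists of value oracles for monotone $k$-submodular functions $f$ and $g$. As in [3], they are normalized so that $f(\mathbf 0)=g(\mathbf 0)=0$. The goal is to find a solution attaining

$$\mathrm{OPT}=\min\{f(\mathbf x)/g(\mathbf x):\mathbf x\in(k+1)^V,\ g(\mathbf x)>0\}.$$

The main theorem of [3] (Theorem 3 there) states that the algorithm k-GreedRatio has approximation factor $k\alpha$. Here $(X_1^*,\dots,X_k^*)$ is an optimal solution and

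$$\alpha=\prod_{i:X_i^*\neq\emptyset}\alpha_i,\qquad \alpha_i=\frac{|X_i^*|}{1+(|X_i^*|-1)(1-\hat\kappa_i)},$$

where $\hat\kappa_i\in[0,1]$ is a curvature of $f$ in dimension $i$. When these curvatures equal 1, the product can reach $(n/k)^k$, although the best single element already gives the factor $n$. To our knowledge, no guarantee sublinear in $n$ was known for arbitrary curvatures and $k\ge2$, and no lower bound that grows with $k$ was known.

**Applications.** In the applications described in [3], $k$ counts sensor types, advertised products, or variables to be predicted. The numerator is a cost, and the denominator is an entropy, an expected spread, or a measure of feature quality. Our bounds quantify the worst-case price of allowing more types.

**Contributions.** Put $N=nk$. For a budget parameter $L\ge\ln(eN)$ and curvature bounds $\kappa_f,\kappa_g\in[0,1]$ (defined in Section 3), let

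$$\rho=\rho_L=\frac nL\ln\Bigl(1+\sqrt{\frac{kL}{n}}\Bigr),\qquad \tau=\frac1{1-\kappa_f+\max\{\kappa_f-\kappa_g,0\}/k}.\tag{1}$$

The choice $\kappa_f=\kappa_g=1$ places no restriction on the input and gives $\tau=\infty$. We prove the following.

1. The deterministic polynomial-time algorithm k-PeelRatio has factor $\min\{k\alpha,\tau,n,15\sqrt{nk}\}$ (Theorem 2).

2. The randomized algorithm k-SampleRatio keeps these guarantees and, with high probability, also has factor $1+160\rho$. It runs in $e^L\,\mathrm{poly}(n,k)$ time (Theorem 3).

3. No randomized algorithm with at most $e^L$ queries has factor below $\min\{\tau,\rho\}/14$. If $\tau\le\rho$, none has factor below $\tau/(1+13\sqrt{\tau/\rho})$ (Theorem 4).

Thus, once $L$ exceeds a constant multiple of $\ln(eN)$, the best factor with $e^L$ queries is $\Theta(\min\{\tau,1+\rho\})$, uniformly in $n,k,L,\kappa_f,\kappa_g$ (Corollary 1). For randomized algorithms with unrestricted curvatures and time polynomial in $n$ and $k$, this gives the table below. Its constants may depend on the degree of the polynomial and on $\varepsilon$.

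| Number of types | Best approximation factor |
|---|---|
| $1\le k\le n/\log n$ | $\Theta(\sqrt{nk/\log n})$ |
| $n/\log n\le k\le n^2$ | $\Theta\bigl(\frac{n}{\log n}\log(1+\frac{k\log n}{n})\bigr)$ |
| $k\ge n^{1+\varepsilon}$, with $\varepsilon>0$ fixed | $\Theta(n)$ |

## 2 Related Work

The case $k=1$ was introduced by Bai et al. [2]. They obtained an $O(\sqrt n\log n)$-approximation from the ellipsoidal approximation of Goemans et al. [8], together with a lower bound that matches it up to logarithmic factors. Curvature-dependent guarantees for the greedy algorithm appear in [2, 16, 17, 20]. In particular, for $k=1$ the factor $1/(1-\kappa_f)$ follows from [17]. These results concern functions on a Boolean lattice. They do not apply directly to $(k+1)^V$, where two solutions that give an element different types have no union.

The closest work in technique is that of Svitkina and Fleischer [19], who proved $\Theta(\sqrt{n/\log n})$ bounds for submodular sparsest cut and related problems. Our factor has this order when $k=1$. We borrow two of their ideas. The first is to repeat a random sample until it has an unusually large overlap with the optimum, and then apply submodular minimization. The second is to hide a cheap set in a truncated cardinality function. Mixing such a function with a modular one to control curvature is due to Iyer et al. [11]. Our deterministic algorithm extracts sets with comparable marginal gains, in the spirit of the sketches of Badanidiyuru et al. [1].

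Santiago and Shepherd [18] studied a different problem, constrained minimization of a single multivariate submodular function. They proved an $\Omega(n/\log n)$ oracle lower bound and curvature-dependent guarantees. Curvature originates in [4] and was used for $k$-submodular maximization in [13]. For maximization under size constraints, see [15].

## 3 Preliminaries

We call the pairs in $E=V\times[k]$ *items*. A set of items is *feasible* if no element of $V$ occurs in it twice. We identify $\mathbf x$ with the feasible set $\{(v,i):v\in X_i\}$. By the characterization of Ward and Živný [21], a monotone function is $k$-submodular exactly when it is submodular on the subsets of every feasible set.

We write $S+u=S\cup\{u\}$, $S-u=S\setminus\{u\}$, $f(u)=f(\{u\})$, and $f(A\mid S)=f(A\cup S)-f(S)$. For a vector $b$, we write $b(T)=\sum_{u\in T}b_u$. We assume $g\not\equiv0$, and a set with $g=0$ has ratio $+\infty$. Fix an optimal set $X^*$, and let $X_i^*$ now denote its items of type $i$. Oracle calls, arithmetic operations, and uniform random draws have unit cost.

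**Definition 1 (curvature).** *The function $f$ has curvature at most $\kappa_f$ if $f(u\mid S)\ge(1-\kappa_f)f(u)$ whenever $u\notin S$ and $S+u$ is feasible.*

Curvature 0 means that $f$ is $k$-modular. Our algorithms do not need to know $\kappa_f$ or $\kappa_g$. About the numbers $\alpha_i$, we use only that

$$\alpha_i\ge1\qquad\text{and}\qquad\sum_{u\in X_i^*}f(u)\le\alpha_if(X_i^*).\tag{2}$$

The second inequality is [3, Lemma 1] with the other dimensions empty; see also [11, Lemma 3.1].

For feasible $S$, let $b^S$ be the point of minimum Euclidean norm in the base polytope

$$\{b\in\mathbb R^S:\ b(S)=g(S),\ \ b(T)\le g(T)\text{ for all }T\subseteq S\}.$$

Every point of this polytope satisfies $b_u\ge g(u\mid S-u)\ge0$. For $\theta>0$ and feasible $A$, let

$$h_\theta(A)=\min_{T\subseteq A}\{g(T)/\theta+|A\setminus T|\}.$$

Then $0\le h_\theta(A)\le\min\{|A|,g(A)/\theta\}$. The next lemma collects classical facts.

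**Lemma 1.** *Let $S$ be feasible.*

*(a) [6] For every $\theta$, the level set $T=\{u\in S:b^S_u\le\theta\}$ satisfies $b^S(T)=g(T)$.*

*(b) [5, 7] The function $h_\theta$ is monotone and submodular on the subsets of $S$.*

*(c) [7, 10, 14] The vector $b^S$ and the value $h_\theta(S)$ can be computed in time polynomial in $|S|$. So can a set $T\subseteq S$ minimizing $f(T)/b(T)$, for any given nonzero $b\in\mathbb R^S_{\ge0}$.*

In the last claim of (c), items with $b_u=0$ are first discarded, which is harmless because $f$ is monotone.

Both algorithms maintain a list of candidates that contains all singletons, and both return the candidate of smallest ratio. They extend the list with the following subroutine.

> **Algorithm:** Probe
> **Input:** A feasible set $S$
> 1. If $g(S)=0$, do nothing.
> 2. Otherwise compute $b^S$, and add to the list a set $T\subseteq S$ minimizing $f(T)/b^S(T)$.

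Let $\lambda$ be the ratio of the returned candidate. It is finite because some singleton has $g(u)>0$. If $\lambda=0$ the output is optimal, so the proofs assume $\lambda>0$ and put $D=f(X^*)/\lambda$. To prove an approximation factor $\gamma$, it suffices to show $g(X^*)\le\gamma D$.

**Lemma 2.** *If $S$ is probed, then $f(T)\ge\lambda b^S(T)$ for all $T\subseteq S$, and $b^S(S\cap X^*)\le D$. If $T\subseteq X^*$ is a candidate, then $g(T)\le D$.*

*Proof.* Suppose $b^S(T)>0$, and let $\hat T$ be the set added by Probe. Then $\lambda\le f(\hat T)/g(\hat T)\le f(\hat T)/b^S(\hat T)\le f(T)/b^S(T)$. This proves the first claim. Every candidate $T$ satisfies $f(T)\ge\lambda g(T)$. The other two claims now follow from the monotonicity of $f$. □

We use the minimum-norm base because it serves all thresholds $\theta$ at once, as the next lemma shows.

**Lemma 3.** *For feasible $S$, $Z\subseteq S$, and $\theta>0$, we have $b^S(Z)\ge\theta\,h_\theta(Z\mid S\setminus Z)$.*

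*Proof.* Let $c_u=\min\{b^S_u,\theta\}$. For $T\subseteq A\subseteq S$ we have $c(A)\le g(T)+\theta|A\setminus T|$, and hence $c(A)\le\theta h_\theta(A)$. For the level set $T$ of Lemma 1(a), we have $c(S)=g(T)+\theta|S\setminus T|\ge\theta h_\theta(S)$. Therefore

$$b^S(Z)\ge c(S)-c(S\setminus Z)\ge\theta h_\theta(S)-\theta h_\theta(S\setminus Z).\qquad\square$$

Call a feasible set $Y$ *$\theta$-heavy* if $g(T)\ge\theta|T|$ for all $T\subseteq Y$. In that case $h_\theta(T)=|T|$ for all $T\subseteq Y$.

List the items of $X^*$ as $u_1,u_2,\dots$ so that the corresponding entries $y_1\ge y_2\ge\cdots$ of $b^{X^*}$ are nonincreasing. Put $Y_m=\{u_1,\dots,u_m\}$. The constraints of the base polytope give

$$g(X^*)=\sum_m y_m,\qquad y_m\le g(u_m)\le D,\qquad Y_m\text{ is }y_m\text{-heavy},\tag{3}$$

where $g(u_m)\le D$ comes from Lemma 2. We will bound each $y_m$ separately and then sum over $m$.

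## 4 The k-PeelRatio Algorithm

Our first algorithm probes the $k$ sets that give all elements the same type. Then, for a range of thresholds, it repeatedly removes from $E$ a maximal feasible set built from large marginal gains.

> **Algorithm:** k-PeelRatio
> **Input:** $V$, $f$, $g$
> **Output:** A feasible set
> 1. Put all singletons on the list. Call Probe$(V\times\{i\})$ for each $i\in[k]$.
> 2. For each $\theta\in\mathcal T=\{2^{-j}g(u):u\in E,\ g(u)>0,\ j=0,\dots,\lceil\log_2n\rceil\}$, set $U\leftarrow E$ and repeat the following steps until the constructed set $S$ is empty.
>    - Set $S\leftarrow\emptyset$.
>    - While some $u\in U\setminus S$ has $S+u$ feasible and $h_\theta(u\mid S)\ge1/2$, add such a $u$ to $S$.
>    - Call Probe$(S)$ and set $U\leftarrow U\setminus S$.
> 3. Return the candidate of smallest ratio.

### 4.1 Functions of Bounded Curvature

The curvature guarantees need only step 1.

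**Theorem 1.** *Let $f$ and $g$ be normalized monotone $k$-submodular functions with curvatures at most $\kappa_f$ and $\kappa_g$. Then k-PeelRatio has approximation factor $\min\{k\alpha,\tau,n\}$.*

*Proof.* Let $\Gamma=\sum_{u\in X^*}g(u)$, so that $\Gamma\ge g(X^*)$. By (3), $\Gamma\le nD$, which gives the factor $n$.

Singletons are candidates, so $f(u)\ge\lambda g(u)$ for every item $u$. With (2), this gives

$$\lambda\Gamma\le\sum_{u\in X^*}f(u)\le\sum_{i:X_i^*\ne\emptyset}\alpha_if(X_i^*)\le k\alpha f(X^*),$$

which proves the factor $k\alpha$.

For $S=V\times\{i\}$ we have $b^S_u\ge g(u\mid S-u)\ge(1-\kappa_g)g(u)$. Lemma 2 then gives $f(X_i^*)\ge\lambda(1-\kappa_g)\sum_{u\in X_i^*}g(u)$. Hence

$$kf(X^*)\ge\sum_{i\in[k]}\Bigl(f(X_i^*)+(1-\kappa_f)\sum_{u\in X^*\setminus X_i^*}f(u)\Bigr)\ge\lambda\Gamma\bigl(1-\kappa_g+(k-1)(1-\kappa_f)\bigr),$$

where the first inequality comes from adding the items of $X^*\setminus X_i^*$ to $X_i^*$ one at a time. Thus $f(X^*)\ge\lambda\Gamma(1-\kappa_f+(\kappa_f-\kappa_g)/k)$.

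Adding the items of $X^*$ to the empty set similarly gives $f(X^*)\ge\lambda\Gamma(1-\kappa_f)$. The larger of these two lower bounds is $\lambda\Gamma/\tau$. □

### 4.2 Functions of Arbitrary Curvature

We next show that step 2 cannot scatter a heavy set too thinly.

**Lemma 4.** *If $\theta\in\mathcal T$ and $Y$ is $\theta$-heavy with $|Y|=m\ge1$, then some probed set $S$ satisfies $b^S(S\cap Y)\ge\theta m^2/(24N)$.*

*Proof.* Write $h=h_\theta$. Consider a set $S$ built from the current $U$. Let $Y'$ consist of the items of $Y\cap U$ whose elements do not occur in $S$. Then $S\cup Y'$ is feasible and $|Y\cap U|\le|Y'|+|S|$. We have

$$|Y'|=h(Y')\le h(S)+\sum_{u\in Y'}h(u\mid S)\le|S|+|Y'|/2,$$

where the first inequality is from Lemma 1(b) and the second is from the stopping rule of the inner loop. Hence $|Y\cap U|\le3|S|$.

Each set built while $|Y\cap U|>m/2$ therefore has more than $m/6$ items. These sets are disjoint, so there are at most $6N/m$ of them. Together they contain at least $m/2$ items of $Y$. So one of them, $S$, has $|S\cap Y|\ge m^2/(12N)$.

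By submodularity and the insertion rule, $g(T)\ge\theta h(T)\ge\theta|T|/2$ for all $T\subseteq S$. Applying Lemma 1(a) to the lowest level set shows that every entry of $b^S$ is at least $\theta/2$. □

**Theorem 2.** *Under the assumptions of Theorem 1, k-PeelRatio has approximation factor $\min\{k\alpha,\tau,n,15\sqrt{nk}\}$. It is deterministic and runs in $\mathrm{poly}(n,k)$ time.*

*Proof.* The indices $m$ with $y_m<g(u_1)/n$ contribute at most $g(u_1)\le D$ to the sum in (3).

For any other index we have $g(u_1)/n\le y_m\le g(u_1)$, so some $\theta\in\mathcal T$ lies in $[y_m/2,y_m]$. The set $Y_m$ is $\theta$-heavy, and Lemmas 2 and 4 give $y_m\le48ND/m^2$. Since also $y_m\le D$,

$$g(X^*)\le D+D\int_0^\infty\min\{1,48N/t^2\}\,dt=(1+2\sqrt{48N})D\le15\sqrt N\,D.$$

The other factors come from Theorem 1. There are $O(N\log(2n))$ thresholds, and at most $N+1$ sets are built for each. The running time now follows from Lemma 1(c). □

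## 5 k-SampleRatio

A partition of the items guarantees only an overlap of order $m^2/N$ with a heavy set of size $m$. Among $e^L$ random samples, we can expect one whose overlap has order

$$\sigma_m=\frac{L}{\ln(1+8NL/m^2)}.$$

We must also show that this overlap is not made worthless by the rest of the sample.

An *$m$-sample* is a random feasible set. It includes each element of $V$ independently with probability $p=m/(4n)$, and gives each included element an independent uniform type.

> **Algorithm:** k-SampleRatio
> **Input:** $V$, $f$, $g$, $L\ge\ln(eN)$, $\delta\in(0,1)$
> **Output:** A feasible set
> 1. Run k-PeelRatio and keep its list of candidates.
> 2. Let $m_0$ be the largest $m\in[n]$ with $m\ln(eN/m)\le L$. Add all feasible sets of size at most $m_0$ to the list.
> 3. For each integer $m$ with $m_0<m\le n$, probe $\lceil3e^L\ln(n/\delta)\rceil$ independent $m$-samples.
> 4. Return the candidate of smallest ratio.

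**Lemma 5.** *Let $\theta>0$, let $Y$ be $\theta$-heavy with $|Y|=m$, and suppose $1\le\sigma_m\le m$. With probability at least $e^{-L}/3$, an $m$-sample $S$ satisfies $b^S(S\cap Y)\ge\theta\sigma_m/8$.*

*Proof.* Let $Z=S\cap Y$ and $s=\lfloor\sigma_m\rfloor\ge\sigma_m/2$. Each item of $Y$ lies in $Z$ independently with probability $q=p/k$. So $|Z|$ is binomial with mean $\mu=m^2/(4N)$. Put $x=8NL/m^2=2L/\mu$.

We first show that

$$\Pr[\,|Z|\ge s\,]\ge e^{-L}.\tag{4}$$

If $x\le e-1$, then $\ln(1+x)\ge x/2$, so $s\le\sigma_m\le\mu$. A binomial variable with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$ [12]. Since $L\ge1$, (4) follows.

If $x>e-1$, then $s\le\sigma_m\le L$. Choose $s$ disjoint subsets of $Y$, each of size $\lfloor m/s\rfloor\ge m/(2s)$. Independently, each meets $Z$ with probability at least $1-e^{-\mu/(2s)}\ge(1+2s/\mu)^{-1}\ge(1+x)^{-1}$. All of them meet $Z$ with probability at least $(1+x)^{-\sigma_m}=e^{-L}$. This proves (4).

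Now fix an integer $j$ with $s\le j\le m$, and condition on $|Z|=j$. Write $h=h_\theta$ and $W=S\setminus Y$. Let $Y'$ consist of the items of $Y$ whose elements do not occur in $W$. Then $W\cup Y'$ is feasible, $Z\subseteq Y'$, and $m-|W|\le|Y'|\le m$.

Given $W$ alone, the items of $Y'$ belong to $Z$ independently and with a common probability. So given both $W$ and $|Z|=j$, the set $Z$ is a uniformly random $j$-subset of $Y'$.

Fix an order on $Y$. For $u\in Y'$, let $c_u\ge0$ be the marginal gain of $u$ under $h$ with respect to $W$ and the items of $Y'$ preceding $u$. Submodularity gives $h(Z\mid W)\ge c(Z)$. Moreover,

$$c(Y')=h(W\cup Y')-h(W)\ge|Y'|-|W|\ge m-2|W|,$$

where the first inequality uses monotonicity, $h(Y')=|Y'|$, and $h(W)\le|W|$. Consequently,

$$\mathbb E\bigl[h(Z\mid W)\;\big|\;W,\ |Z|=j\bigr]\ge\frac j{|Y'|}c(Y')\ge\frac jm\,(m-2|W|).$$

Given $Z$, an element of $V$ occurs in $W$ with probability $0$, $(p-q)/(1-q)$, or $p$. These values correspond to elements occurring in $Z$, in $Y\setminus Z$, and in neither. All three are at most $p$, so the expectation of $|W|$ given $|Z|=j$ is at most $pn=m/4$. The expectation of $h(Z\mid W)$ given $|Z|=j$ is therefore at least $j/2$.

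Since $h(Z\mid W)\le j$ always holds, $h(Z\mid W)\ge j/4$ has conditional probability at least $1/3$. On this event, Lemma 3 gives $b^S(Z)\ge\theta j/4\ge\theta\sigma_m/8$. Combining this with (4) completes the proof. □

We can now prove the main result.

**Theorem 3.** *Let $f$ and $g$ be normalized monotone $k$-submodular functions, and let $L\ge\ln(enk)$. With probability at least $1-\delta$, k-SampleRatio returns a set of ratio at most*

$$\Bigl(1+\frac{160\,n}{L}\ln\bigl(1+\sqrt{kL/n}\bigr)\Bigr)\,\mathrm{OPT}.$$

*It always satisfies the approximation guarantees of Theorem 2, and it runs in $e^L\,\mathrm{poly}(n,k)\ln(e/\delta)$ time.*

*Proof.* The integer $m_0$ exists because $L\ge\ln(eN)$. Step 2 lists at most $\sum_{j\le m_0}\binom Nj\le(eN/m_0)^{m_0}\le e^L$ sets. This gives the running time, and step 1 gives the guarantees of Theorem 2.

We claim that $\sigma_m<m$ for $m_0<m\le n$. Put $\ell=L/m$ and $r=N/m\ge1$. Then $\ell<\ln(er)$ by the choice of $m_0$, and $\sigma_m=m\ell/\ln(1+8r\ell)$. If $\ell\ge1$, then $\ln(1+8r\ell)>\ln(er)>\ell$. If $\ell<1$, concavity gives $\ln(1+8r\ell)\ge\ell\ln9>\ell$. The claim follows.

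The first $\min\{m_0,|X^*|\}$ items of $X^*$ form a candidate. By Lemma 2, the corresponding $y_m$ sum to at most $D$.

Now let $m_0<m\le|X^*|$ with $y_m>0$. If $\sigma_m<1$, then $y_m\le D\le8D/\sigma_m$ by (3). Otherwise Lemma 5 applies to $Y_m$ with $\theta=y_m$. Except with probability at most $\delta/n$, some probed $m$-sample $S$ has $b^S(S\cap X^*)\ge y_m\sigma_m/8$. Lemma 2 then gives $y_m\le8D/\sigma_m$.

By a union bound, with probability at least $1-\delta$,

$$g(X^*)\le D+\frac{8D}{L}\sum_{m=1}^n\ln\Bigl(1+\frac{8NL}{m^2}\Bigr).\tag{5}$$

Put $z=\sqrt{kL/n}$ and $w=\sqrt8\,z$. The summand decreases in $m$, so the sum is at most

$$\int_0^n\ln\Bigl(1+\frac{n^2w^2}{t^2}\Bigr)dt=n\Bigl(\ln(1+w^2)+2w\arctan\frac1w\Bigr)\le7n\ln(1+w)\le20n\ln(1+z).$$

The first inequality uses $\ln(1+w^2)\le2\ln(1+w)$ and $2w\arctan(1/w)\le\pi\min\{w,1\}\le5\ln(1+w)$. The second uses $\ln(1+\sqrt8z)\le\sqrt8\ln(1+z)$. Substituting into (5) gives $g(X^*)\le(1+160\rho)D$. □

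## 6 A Matching Lower Bound

The hard instances hide a set that is cheap at two scales. The first scale produces the dependence on $\rho$, and the second produces the exact dependence on $k$ and the curvatures.

**Theorem 4.** *Let $n,k\ge1$, $L\ge\ln(enk)$, $\kappa_f,\kappa_g\in[0,1]$, and $\varepsilon\in(0,1]$. Consider a randomized algorithm that makes at most $e^L$ value queries. There are normalized monotone $k$-submodular functions $f$ and $g$, with curvatures at most $\kappa_f$ and $\kappa_g$, on which its output has ratio at least*

$$\Bigl(\frac{1+\varepsilon}{\tau}+\frac{12}{\varepsilon\rho}\Bigr)^{-1}\mathrm{OPT}$$

*with probability at least $1-4e^{-3L}>4/5$. In particular, the factor in this bound can be taken to be $\min\{\tau,\rho\}/14$ and, if $\tau\le\rho$, to be $\tau/(1+13\sqrt{\tau/\rho})$.*

*Proof.* Put $\kappa=\min\{\kappa_f,\kappa_g\}$ and $z=\sqrt{kL/n}$, and let

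$$m=\min\{n,\lceil nz\rceil\},\qquad\beta=\frac{12m}{\rho},\qquad\beta'=\frac{(1+\varepsilon)m}{k}+\frac{12m}{\varepsilon\rho}.$$

Let $R$ be a uniformly random feasible set of size $m$. For $a>0$, put $r_a(S)=|S\setminus R|+\min\{|S\cap R|,a\}$. Define

$$g(S)=\kappa\min\{|S|,m\}+(1-\kappa)|S|,$$

$$f_R(S)=\kappa\min\{r_\beta(S),m\}+(\kappa_f-\kappa)\,r_{\beta'}(S)+(1-\kappa_f)|S|.$$

Both functions are normalized, monotone, and submodular on $2^E$, so their restrictions to feasible sets are $k$-submodular. All singleton values lie in $(0,1]$. The marginal gains of $g$ and $f_R$ are at least $1-\kappa$ and $1-\kappa_f$, respectively. Thus the curvature bounds hold, and $\mathrm{OPT}>0$. Since $g(R)=m$,

$$\mathrm{OPT}\le\frac{\kappa\beta+(\kappa_f-\kappa)\beta'+(1-\kappa_f)m}{m}\le\frac{1+\varepsilon}{\tau}+\frac{12}{\varepsilon\rho}.\tag{6}$$

Next we bound the overlap of $R$ with a fixed feasible set $A$. Each $J\subseteq A$ satisfies $\Pr[J\subseteq R]\le(m/N)^{|J|}$. So for $t>0$,

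$$\mathbb E\,(1+t)^{|A\cap R|}=\sum_{J\subseteq A}t^{|J|}\Pr[J\subseteq R]\le\exp(t|A|m/N).$$

By Markov's inequality,

$$\Pr\Bigl[\,|A\cap R|>\frac{t|A|m/N+4L}{\ln(1+t)}\Bigr]\le e^{-4L}.\tag{7}$$

We claim that

$$\Pr[\,|A\cap R|>\beta'\,]\le e^{-4L},\qquad\text{and, if }|A|\le m,\quad\Pr[\,|A\cap R|>\beta\,]\le e^{-4L}.\tag{8}$$

If $z\ge1$, then $m=n$. Take $t=z$. Since $t|A|m/N\le zn/k=L/z\le L$, the threshold in (7) is at most $5L/\ln(1+z)=5m/\rho\le\beta\le\beta'$.

If $z<1$, then $m=\lceil nz\rceil$ and $nz=\sqrt{NL}\ge1$. Hence $m^2\le4NL$ and $\rho\le nz/L\le m/L$. For $|A|\le m$, take $t=1$. The threshold is then at most $8L/\ln2\le12L\le\beta$. For arbitrary feasible $A$, take $t=\varepsilon$ and use $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$. The threshold is then at most $(1+\varepsilon)m/k+8L/\varepsilon\le\beta'$. This proves (8).

Fix a feasible set $S$ and a subset $S_0\subseteq S$ of size $\min\{|S|,m\}$. If $|S_0\cap R|\le\beta$, then $|S_0|=r_\beta(S_0)\le r_\beta(S)\le|S|$, and so $\min\{r_\beta(S),m\}=\min\{|S|,m\}$. If $|S\cap R|\le\beta'$, then $r_{\beta'}(S)=|S|$. When both conditions hold, $f_R(S)=g(S)$. By (8), therefore, $\Pr[f_R(S)\ne g(S)]\le2e^{-4L}$.

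Fix the algorithm's random choices and run it on the pair $(g,g)$. Its queries and its output form at most $e^L+1$ sets, none of which depends on $R$. With probability at least $1-4e^{-3L}$ over $R$, the functions $f_R$ and $g$ agree on all these sets. The run on $(f_R,g)$ is then identical, and its output has ratio at least 1.

Averaging yields a fixed $R$ for which this happens with probability at least $1-4e^{-3L}$ over the algorithm's choices. Together with (6), this proves the main claim. The two special cases follow by taking $\varepsilon=1$ and $\varepsilon=\sqrt{\tau/\rho}$. □

Combining the upper and lower bounds gives the following characterization.

**Corollary 1.** *There is an absolute constant $C$ such that the following holds for all $L\ge C\ln(enk)$. Let $\Lambda$ be the infimum of the factors achievable with probability at least $2/3$ and at most $e^L$ queries, on normalized monotone $k$-submodular functions with curvatures at most $\kappa_f$ and $\kappa_g$. Then*

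$$\Lambda=\Theta(\min\{\tau,1+\rho_L\}),$$

*with absolute implied constants. If $\tau=o(\rho_L)$, then $\Lambda=(1-o(1))\tau$.*

*Proof.* Run k-SampleRatio with parameters $L/2$ and $\delta=1/3$. For large enough $C$, it makes at most $e^L$ queries. Since $\rho_{L/2}\le2\rho_L$, Theorem 3 gives $\Lambda\le\min\{\tau,1+320\rho_L\}$. The lower bounds follow from Theorem 4 and from $\Lambda\ge1$. □

For constant $c\ge1$ we have $\rho_L/c\le\rho_{cL}\le\rho_L$. The table in Section 1 thus follows from Theorems 3 and 4 with $L=\Theta(\ln(enk))$.

As another example, suppose that $g$ is $k$-modular and $k=o(n/\log n)$. The best polynomial-time factor is then asymptotically $k/(1+(k-1)(1-\kappa_f))$. This has the form of a single term $\alpha_i$, with the number of types in place of the size of the optimal set.

## 7 Conclusion

For normalized monotone inputs, we determined the value-oracle approximability of RS-k minimization up to absolute constants. The result covers every number of types, every pair of curvature bounds, and every query budget above a fixed polynomial. When $\tau=o(\rho)$, the leading constant is determined as well. Our algorithms use submodular minimization and are more expensive than k-GreedRatio. We have not evaluated them experimentally.

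**Extensions.** The factor $O(1+\rho)$ is proved here only for a randomized algorithm. Theorem 2 comes within an $O(\log(enk))$ factor of it deterministically in polynomial time, and we leave open whether this loss can be removed. It would also be interesting to find the leading constant when $\rho$ is the smaller term, and to treat the size-constrained problems proposed in [3].
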